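\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Large-Particle Limit of Moment-Matched Score Smoothing\\
via Gaussian Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment-matched score smoothing generates samples with a particle system whose
empirical mean and covariance are held fixed. Yao and Paulin proved that the
equilibrium law of one particle converges to a linear--quadratic exponential
tilt of the score-smoothed density. Their argument uses oscillatory integrals,
a local central limit theorem, and the coarea formula. We give a short proof of
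the full statement that uses none of these tools. We replace the fixed mean and
covariance by those of an independent Gaussian sample. This moves the particles
very little and gives them an explicit joint density. A single relative-entropy
identity then compares this density with independent samples from the tilt.
The only asymptotic input is the variance of a sample average, and the proof
also yields a convergence rate.
\end{abstract}

\section{Introduction}

Smoothing the score of a Gaussian mixture model (GMM) centered at the training
data gives a generative model that needs no training \cite{scarvelis}. To
counter the distortion caused by smoothing, Yao and Paulin \cite{yp} introduced
the sampler MM-SOLD, in which $P$ Langevin particles are constrained to have the
mean and covariance of the mixture. Their main theorem
\cite[Proposition~1]{yp} identifies the equilibrium law of one particle as
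$P\to\infty$.

This is an equivalence of ensembles under an exact constraint. The standard
tool for such results is a local central limit theorem
\cite{df,ccllv,carrapatoso}. In \cite{yp} it is applied to the statistic
$(y,yy^\top)$. This requires derivative bounds for the tilted density, a van der
Corput estimate, and nondegeneracy and nonlattice checks. The coarea formula and
a continuity argument are then needed to identify the equilibrium with a
conditional law at one prescribed value. Csisz\'ar's entropy method
\cite{csiszar} is much shorter, but it concerns conditioning on events of
positive probability. The constrained equilibrium lives on a null set, so its
relative entropy with respect to any product density is infinite.

Several earlier works pass between a constraint set and the ambient space by
rescaling. Chatterjee \cite{chatterjee} thickens a scalar mean--variance
constraint in this way, and then applies a local limit theorem. Cortez and
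Tossounian \cite{ct} avoid local limit theorems on the sphere by studying
rescaled product measures in place of conditioned ones. Kim and Ramanan
\cite{kr} factor a Gaussian matrix to obtain large deviations for the rows of a
uniform Stiefel matrix. Closest to our construction is Einav's \cite{einav}
extension of a density on the sphere by an independent Gaussian radius, which he
uses to study subadditivity of entropy.

We combine a matrix version of this extension, which we call the Gaussian lift,
with Csisz\'ar's method. Our contributions are: (i) an identity for the
symmetrized relative entropy between the lifted equilibrium and the tilted
product law, in which both the partition function and the tilt cancel; (ii) a
resulting elementary proof of \cite[Proposition~1]{yp} under its original
assumptions; and (iii) the rate $O(P^{-1/4})$ in bounded-Lipschitz distance.
The new part is the convergence argument. For the existence of the tilt and the
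identities it satisfies, we give shortened versions of the arguments in
\cite{yp}. No result of that paper is assumed.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lift} describes
the lift and states the result. The complete proof is in
Appendix~\ref{app:proof}.

\section{Score smoothing and moment constraints}
\label{sec:model}

\subsection{Smoothed potential and free energy}

Fix $x_1,\dots,x_N\in\R^d$, $\delta>0$ and $\sigma\ge0$. With
$\varepsilon\sim\mathcal N(0,I_d)$, define
\[
\hat p^\delta=\frac1N\sum_{j=1}^N\mathcal N(x_j,\delta^2I_d),\qquad
V(z)=-\E\log\hat p^\delta(z+\sigma\varepsilon),\qquad g=\nabla V.
\]
Let $\mu^*$ and $\Sigma^*$ be the mean and covariance of $\hat p^\delta$.
Whatever the rank of the data, $\Sigma^*\succeq\delta^2I_d$, so the Cholesky
factor $L^*$ in $\Sigma^*=L^*(L^*)^\top$ is invertible. Let
$\mathcal C(\mu^*,\Sigma^*)$ be the set of probability densities with this mean
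and covariance. On this set the free energy is
\[
\mathcal F(\rho)=\int V\rho+\int\rho\log\rho .
\]

\subsection{Constrained equilibrium}

We store $P\ge d+1$ particles $Y_1,\dots,Y_P\in\R^d$ as the rows of a matrix
$Y$. In the coordinates $z=\mu^*+L^*y$, the configurations with the prescribed
moments form the compact set
\[
\mathcal M_P=\Bigl\{Y\in\R^{P\times d}:\ \sum_iY_i=0,\quad
\sum_iY_iY_i^\top=PI_d\Bigr\}.
\]
Thus $Y/\sqrt P$ is an orthonormal $d$-frame in $\mathbf 1_P^\perp$, and
$\mathcal U_{\mathcal M_P}$ denotes the law under which this frame is Haar
distributed. Equivalently, let $O$ be Haar distributed on the group of
orthogonal $P\times P$ matrices that fix $\mathbf 1_P$. Then
\begin{equation}
\label{eq:haar}
OY\sim\mathcal U_{\mathcal M_P}\qquad\text{for every fixed }Y\in\mathcal M_P.
\end{equation}
With $\widetilde V(y)=V(\mu^*+L^*y)$, the ideal equilibrium of MM-SOLD is
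\[
\mu_P(dY)\propto\exp\Bigl(-\sum_i\widetilde V(Y_i)\Bigr)\,
\mathcal U_{\mathcal M_P}(dY).
\]
We write $\mu_P^{Z,(1)}$ for the law of $\mu^*+L^*Y_1$ under $\mu_P$.

\section{Gaussian lifting}
\label{sec:lift}

\subsection{Description of the lift}

An unconstrained configuration $X\in\R^{P\times d}$ has a sample mean $m$, a
sample covariance $S$, and a whitened version $Y\in\mathcal M_P$:
\begin{equation}
\label{eq:whiten}
m=\frac1P\sum_iX_i,\qquad
S=\frac1P\sum_i(X_i-m)(X_i-m)^\top,\qquad
Y_i=S^{-1/2}(X_i-m).
\end{equation}
Here $Y$ is defined for almost every $X$, because $\det S$ is a polynomial in
$X$ that equals $1$ on $\mathcal M_P$.

The lift reverses \eqref{eq:whiten}. Draw $Y\sim\mu_P$, take $(m,S)$ from an
independent standard Gaussian sample of size $P$, and set $X_i=m+S^{1/2}Y_i$.
Each particle moves by $O(P^{-1/2})$ on average. Unlike $Y$, the matrix $X$ has
a Lebesgue density, so it can be compared with independent samples in relative
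entropy.

\subsection{The limiting target}

\begin{proposition}[Large-particle limit; Yao and Paulin \cite{yp}]
\label{prop:main}
For every $\delta>0$ and $\sigma\ge0$, the free energy $\mathcal F$ has a unique
minimizer $\rho_N$ on $\mathcal C(\mu^*,\Sigma^*)$, and
$\mu_P^{Z,(1)}\Rightarrow\rho_N$ as $P\to\infty$. There are $\lambda\in\R^d$
and a symmetric matrix $\Lambda$ such that
\begin{equation}
\label{eq:tilt}
\rho_N(z)=\frac1{Z(\lambda,\Lambda)}
\exp\Bigl(-V(z)-\lambda^\top(z-\mu^*)
-\tfrac12(z-\mu^*)^\top\Lambda(z-\mu^*)\Bigr).
\end{equation}
With $C=\E_{\rho_N}[(Z-\mu^*)g(Z)^\top]$ and $\sym(C)=\frac12(C+C^\top)$,
\begin{equation}
\label{eq:identities}
\lambda=-\E_{\rho_N}[g(Z)],\qquad
\Sigma^*\Lambda+\Lambda\Sigma^*=2\bigl(I_d-\sym(C)\bigr).
\end{equation}
If $\sigma=0$, then $\rho_N=\hat p^\delta$, $\lambda=0$ and $\Lambda=0$.
\end{proposition}

\paragraph{Quantitative guarantee.}
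The proof bounds the error by $O(P^{-1/4})$, uniformly over $1$-Lipschitz test
functions bounded by $1$. The constants are given in \eqref{eq:rate}.

\section{Conclusion and discussion}

Once the empirical moments are allowed to fluctuate as they do for a Gaussian
sample, the large-particle limit follows from the identity \eqref{eq:key} and a
variance computation. No conditioning on a null set takes place, and the
partition function is never estimated. The proof uses only that $-V$ is a
quadratic polynomial plus a convex Lipschitz $C^1$ function. Convexity is needed
only to construct the tilt.

Local limit theorems remain useful for conclusions finer than
Proposition~\ref{prop:main}. The density-ratio estimate in \cite{yp} also
implies convergence in total variation, which we obtain only for the lifted
particle. Our rate is not optimal: for $d=1$, the result of
\cite[Theorem~3]{carrapatoso} gives $O(P^{-1/2})$.

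\appendix
\section{Proof of Proposition~\ref{prop:main}}
\label{app:proof}

Step~1 constructs the tilt, Steps~2 and~3 prove convergence, and Step~4
identifies the limit. Steps~1 and~4 condense Steps~1, 2 and~6 of the proof in
\cite{yp}, and Steps~2 and~3 replace the rest of it.

\paragraph{Setup.}
We identify laws with their densities and write $\gamma=\mathcal N(0,I_d)$.
A \emph{quadratic} is a polynomial on $\R^d$ of degree at most two. If $q$ is a
quadratic, then $\sum_iq(X_i)$ depends on $X$ only through $(m,S)$. In
particular, this sum is constant on $\mathcal M_P$. For probability densities
$p,p'$, we use Pinsker's inequality
$\|p-p'\|_{L^1}^2\le2\,\KL(p\,\|\,p')$ \cite[Lemma~2.5]{tsybakov}, where
$\KL(p\,\|\,p')=\int p\log(p/p')$.

\paragraph{Step 1: Existence of the tilt.}
Expanding the squares gives
\[
\log\hat p^\delta(u)=f(u)-\frac{\|u\|^2}{2\delta^2}+\mathrm{const},\qquad
f(u)=\log\sum_j\exp\Bigl(\frac{x_j^\top u-\|x_j\|^2/2}{\delta^2}\Bigr).
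\]
The log-sum-exp $f$ is smooth and convex, and its gradient lies in the convex
hull of the points $x_j/\delta^2$. Hence
$y\mapsto\E f(\mu^*+L^*y+\sigma\varepsilon)$ is convex and $C^1$ with bounded
gradient. Subtract its tangent plane at $0$ and call the result $\ell$. Then,
for some $K<\infty$,
\begin{equation}
\label{eq:ell}
\ell\text{ is $K$-Lipschitz},\qquad 0\le\ell(y)\le K\|y\|,\qquad
\widetilde V+\ell\text{ is a quadratic}.
\end{equation}

For $a\in\R^d$ and symmetric $A\succ0$, put
\[
\Phi(a,A)=\log\int e^{\ell(y)+a^\top y-\frac12y^\top Ay}\,dy+\tfrac12\tr A .
\]
Since $\ell$ grows at most linearly, $\Phi$ is finite and can be differentiated
under the integral. Since $\ell\ge0$, the Gaussian integral gives
\[
2\Phi(a,A)\ge a^\top A^{-1}a+\tr A-\log\det A .
\]
The function $t-\log t$ is positive and diverges at $0$ and at $\infty$. On a
sublevel set of $\Phi$, the eigenvalues of $A$ therefore stay in a compact
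subset of $(0,\infty)$, and then $a$ is bounded. So $\Phi$ attains its minimum
at some $(a,A)$ with $A\succ0$. The equations $\nabla_a\Phi=0$ and
$\nabla_A\Phi=0$ say that the probability density
\[
r(y)\propto e^{\ell(y)+a^\top y-\frac12y^\top Ay}
\]
has mean $0$ and covariance $I_d$. This density has Gaussian tails, and
$r=e^{\ell+q}\gamma$ for a quadratic $q$.

\paragraph{Step 2: Whitening an independent sample.}
Regard $m$, $S$ and $Y$ as functions of $X$ through \eqref{eq:whiten}. Since
$X_i-Y_i=m+(S^{1/2}-I_d)Y_i$ and $Y\in\mathcal M_P$, the root-mean-square
displacement $\Delta$ depends only on $(m,S)$:
\begin{equation}
\label{eq:Delta}
\Delta^2:=\frac1P\sum_i\|X_i-Y_i\|^2=\|m\|^2+\|S^{1/2}-I_d\|_F^2 .
\end{equation}
Let $\kappa<\infty$ be the larger of $\int\|y\|^4r$ and $\int\|y\|^4\gamma$, and
set $\eta_P=3\sqrt{\kappa/P}$. Part~(a) below is classical; see \cite{james}.

\begin{lemma}[Whitening]
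\label{lem:whiten}
\textup{(a)} Under $\gamma^{\otimes P}$, the matrix $Y$ has law
$\mathcal U_{\mathcal M_P}$ and is independent of $(m,S)$.
\textup{(b)} Under both $\gamma^{\otimes P}$ and $r^{\otimes P}$, we have
$\E\Delta\le\eta_P$.
\end{lemma}

\begin{proof}
(a) Take $O$ as in \eqref{eq:haar}, independent of $X$. The matrix $OX$ has the
same law as $X$ and the same $(m,S)$, and its whitened version is $OY$. Thus
$(m,S,Y)$ has the law of $(m,S,OY)$. By \eqref{eq:haar}, the conditional law of
$OY$ given $X$ is $\mathcal U_{\mathcal M_P}$.

(b) Write $S=T-mm^\top$ with $T=P^{-1}\sum_iX_iX_i^\top$. The rows are
independent with mean $0$ and covariance $I_d$, so $\E\|m\|^2=d/P$ and
$\E\|T-I_d\|_F^2\le\kappa/P$. Applying $|\sqrt s-1|\le|s-1|$ to the eigenvalues
of $S$ in \eqref{eq:Delta} gives
\[
\Delta\le\|m\|+\|S-I_d\|_F\le\|m\|+\|m\|^2+\|T-I_d\|_F .
\]
Each of the last three terms has expectation at most $\sqrt{\kappa/P}$, because
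$d\le P$ and $d\le\kappa$.
\end{proof}

\paragraph{Step 3: Entropy of the lift and convergence.}
By \eqref{eq:ell},
$\mu_P\propto e^{\sum_i\ell(Y_i)}\,\mathcal U_{\mathcal M_P}$. Apply the same
bounded weight to a Gaussian matrix, and define the probability density
\[
\nu(X)=c_P^{-1}\,e^{\sum_i\ell(Y_i)}\,\gamma^{\otimes P}(X)
\qquad\text{on }\R^{P\times d}.
\]
The weight depends only on $Y$. By Lemma~\ref{lem:whiten}(a), under $\nu$ the
matrix $Y$ therefore has law $\mu_P$, while $(m,S)$ has the same law as under
$\gamma^{\otimes P}$. In particular, $\E_\nu\Delta\le\eta_P$. Permuting the rows
of $X$ permutes those of $Y$, so the pairs $(X_i,Y_i)$ are exchangeable under
$\nu$.

Since $r=e^{\ell+q}\gamma$,
\begin{equation}
\label{eq:ratio}
\log\frac{\nu}{r^{\otimes P}}=D-\sum_iq(X_i)-\log c_P,\qquad
D:=\sum_i\bigl[\ell(Y_i)-\ell(X_i)\bigr].
\end{equation}
The Lipschitz bound and Cauchy--Schwarz give $|D|\le KP\Delta$. The sum
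$\sum_iq(X_i)$ is a function of $(m,S)$, and $\gamma$ and $r$ have the same
first two moments, so
\[
\E_\nu\sum_iq(X_i)=P\int q\,\gamma=P\int q\,r=\E_{r^{\otimes P}}\sum_iq(X_i).
\]
Now integrate \eqref{eq:ratio} against $\nu$ and against $r^{\otimes P}$ and
subtract, as in the classical Gibbs--Bogoliubov inequalities. Every term is
integrable, and both $q$ and $c_P$ cancel:
\begin{equation}
\label{eq:key}
\KL(\nu\,\|\,r^{\otimes P})+\KL(r^{\otimes P}\,\|\,\nu)
=\E_\nu D-\E_{r^{\otimes P}}D\le2KP\eta_P .
\end{equation}

Let $\nu_1$ be the common law of the rows $X_i$ under $\nu$. As in
\cite{csiszar}, splitting the logarithm gives
\[
\KL(\nu\,\|\,r^{\otimes P})
=\KL(\nu\,\|\,\nu_1^{\otimes P})+P\,\KL(\nu_1\,\|\,r).
\]
Relative entropies are nonnegative, so \eqref{eq:key} yields
$\KL(\nu_1\,\|\,r)\le2K\eta_P$. By exchangeability,
$\E_\nu\|X_1-Y_1\|\le\E_\nu\Delta\le\eta_P$. For every $1$-Lipschitz $\varphi$
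with $|\varphi|\le1$, Pinsker's inequality now gives
\begin{equation}
\label{eq:rate}
\Bigl|\E_{\mu_P}\varphi(Y_1)-\int\varphi\,r\Bigr|
\le\E_\nu\|X_1-Y_1\|+\|\nu_1-r\|_{L^1}
\le\eta_P+2\sqrt{K\eta_P}=O(P^{-1/4}).
\end{equation}
Hence the law of $Y_1$ under $\mu_P$ converges weakly to $r$. Define $\rho_N$ as
the image of $r$ under $y\mapsto\mu^*+L^*y$. Then
$\mu_P^{Z,(1)}\Rightarrow\rho_N$, and the bound \eqref{eq:rate} holds in these
coordinates up to a factor $\max\{1,\|L^*\|_{\mathrm{op}}\}$.

\paragraph{Step 4: Variational characterization and tilting identities.}
By Step~1, $\rho_N\in\mathcal C(\mu^*,\Sigma^*)$ and $\log\rho_N+V$ is a
quadratic. Expanding this quadratic around $\mu^*$ gives \eqref{eq:tilt}, with
$\lambda$ and the symmetric matrix $\Lambda$ uniquely determined. Both $V$ and
$\log\rho_N$ grow at most quadratically, so they are integrable under any
$\rho\in\mathcal C(\mu^*,\Sigma^*)$. For such $\rho$, \eqref{eq:tilt} gives
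\[
\mathcal F(\rho)=\KL(\rho\,\|\,\rho_N)-\log Z(\lambda,\Lambda)
-\tfrac12\tr(\Lambda\Sigma^*).
\]
Thus $\rho_N$ is the unique minimizer.

The density $\rho_N$ and its gradient
$\nabla\rho_N=-\bigl(g+\lambda+\Lambda(z-\mu^*)\bigr)\rho_N$ both have Gaussian
decay, since $g$ grows at most linearly by \eqref{eq:ell}. Integration by parts
gives
\[
0=-\int\nabla\rho_N=\E_{\rho_N}[g(Z)]+\lambda,\qquad
I_d=-\int(z-\mu^*)\nabla\rho_N(z)^\top dz=C+\Sigma^*\Lambda .
\]
The first equation, and the sum of the second with its transpose, are
\eqref{eq:identities}.

Finally, let $\sigma=0$. Then $\mathcal F(\rho)=\KL(\rho\,\|\,\hat p^\delta)$
and $\hat p^\delta\in\mathcal C(\mu^*,\Sigma^*)$, so
$\rho_N=\hat p^\delta=e^{-V}$. The quadratic $\log\rho_N+V$ vanishes, and hence
$\lambda=0$ and $\Lambda=0$. \qed

\end{document}
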